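# Round Sections of Polynomials and Riemannian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A form is *round* on a subspace if it restricts there to a multiple of a power of the Euclidean norm. Common round subspaces of Hermitian forms are quantum error-correcting codes. Knill, Laflamme and Viola showed that $m$ such forms have a round subspace of dimension $k$ once the ambient dimension is of order $m^2k$. We prove that dimension $(m+1)k$ suffices. Since $(m+1)(k-1)$ does not, this determines, up to rounding, the size of code that can be guaranteed against general noise.

The same argument applies to a real form of even degree $p$. Here the existence of round subspaces is the Gromov–Milman conjecture, which Dol'nikov and Karasev proved without an explicit bound. We obtain a bound that is polynomial in $k$ for every $p$, and the optimal order $k^3$ for quartics. Both results come from a nonconvex problem on the Stiefel manifold in which every second-order stationary point is an exact solution. An entropic regularization of this problem gives a deterministic algorithm for the Hermitian case.

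## 1 Introduction

Many problems ask for a large subspace on which given functions look Euclidean. Dvoretzky's theorem provides one for a norm, up to a small error. For polynomials no error is needed. We study how large the ambient dimension $d$ must be to guarantee an exact solution of dimension $k$. The question has been raised in two fields.

**Codes for general noise.** Let $A_1,\dots,A_m$ be Hermitian $d\times d$ matrices. A quantum code that detects these errors is the range of an isometry $U\in\mathbb C^{d\times k}$ for which every $U^*A_iU$ is scalar (Knill and Laflamme, 1997).

Knill, Laflamme and Viola (2000) constructed codes of dimension about $d/m^2$ for arbitrary matrices. They remove the off-diagonal entries greedily and then equalize the diagonal entries by the theorem of Tverberg (1966). Each step costs a factor of about $m$. In the language of joint higher-rank numerical ranges, the resulting condition is $d\ge(m+1)^2(k-1)$ (Li and Poon, 2011).

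Diagonal examples show only that $d>(m+1)(k-1)$ is necessary. This is also sufficient for $m=1$, by interlacing, and for $m=2$ (Li, Poon and Sze, 2009). Weaver (2019) studied the question as a quantum Turán problem, and his bounds leave the same gap between $m$ and $m^2$.

**The Gromov–Milman problem.** For even $p$, let $d(p,k)$ be the least $d$ such that every real form of degree $p$ on $\mathbb R^d$ equals a multiple of $\|x\|^p$ on some $k$-dimensional subspace. Gromov and Milman conjectured that this number is finite, and Milman (1988) suggested that order $k^p$ should suffice. Dol'nikov and Karasev (2011) proved finiteness, using a Borsuk–Ulam theorem for groups of prime power order that gives no explicit estimate. To our knowledge, no bound polynomial in $k$ was known for any even $p\ge4$.

**Optimizing over subspaces.** Our starting point is the treatment of the projection robust Wasserstein distance by Lin, Fan, Ho, Cuturi and Jordan (2020). They keep the choice of a subspace as a nonconvex max-min problem on the Stiefel manifold, in place of the convex relaxation of Paty and Cuturi (2019). They then regularize the inner problem and improve the resulting smooth potential along retractions.

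We apply this scheme to the failure of roundness. Their analysis ends at a first-order stationary point. The additional step here is a second-order identity, which shows that the potential can be decreased until it vanishes.

**Contribution.**

1. Any $m$ Hermitian forms have a common round subspace of dimension $k$ when $d\ge(m+1)k$. The guaranteed code dimension therefore lies between $\lfloor d/(m+1)\rfloor$ and $\lceil d/(m+1)\rceil$ (Theorem 3.4). For $k=2$ we find the exact threshold, $d=m+2$ (Proposition B.1).

2. For every even $p$ and $k\ge2$ we have $d(p,k)\le(2k)^{(p-1)!!}$. For quartics, $k^3/24\le d(4,k)\le3k^3$ (Theorem 3.5). Thus Milman's bound holds in degree four, with a smaller exponent that is optimal. For $p\ge6$ our exponent exceeds $p$, and his bound remains open.

3. When $d>(m+1)k$, a deterministic algorithm finds a code with error $\epsilon$ in operator norm in $O(k\epsilon^{-2}\log(2mk)\log(4/\epsilon))$ iterations (Theorem 3.6).

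**Organization.** Section 2 sets up the model, its regularizations and the optimality condition. Section 3 proves the second-order identity and the main results. Section 4 gives applications. Appendix A discusses related arguments, and Appendix B treats two-dimensional codes.

**Notation.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\mathrm{St}(d,k)=\{U\in\mathbb F^{d\times k}:U^*U=I_k\}$. The columns of $U$ are $u_1,\dots,u_k$. We write $\|\cdot\|$ for a Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. The diagonal part of $X$ is $\operatorname{Diag}(X)$, and $E_j=e_je_j^*$. A real form is a homogeneous polynomial. Finally, $(p-1)!!=1\cdot3\cdots(p-1)$.

## 2 The Round Subspace Problem

This section expresses roundness as the vanishing of a residual on the Stiefel manifold, and introduces the directions along which the residual will be reduced.

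### 2.1 Structured min-max optimization model

We treat two settings together. In each, we are given functions $P_1,\dots,P_m:\mathbb F^d\to\mathbb R$.

- **(R)** $\mathbb F=\mathbb R$, and $P_i$ is a real form of degree $p_i\ge1$.
- **(H)** $\mathbb F=\mathbb R$ or $\mathbb C$, and $P_i(y)=y^*A_iy$ with $A_i$ Hermitian. Here $p_i=2$.

Let $\mathcal V_i$ be the real vector space of forms on $\mathbb F^k$ with the same type and degree as $P_i$. Let $\mathcal W_i\subseteq\mathcal V_i$ consist of the products $\|x\|^2h(x)$, where $h$ is a real form of degree $p_i-2$. Thus $h$ is constant if $p_i=2$, and $\mathcal W_i=\{0\}$ if $p_i=1$.

**Definition 2.1.** Fix an inner product on $\mathcal V_i$, and let $\Pi_i$ be the orthogonal projection onto $\mathcal W_i^\perp$. The $i$-th *residual* of $U\in\mathrm{St}(d,k)$ is $R_i(U)=\Pi_i(P_i\circ U)$.

So $R_i(U)=0$ exactly when $P_i(Ux)$ is divisible by $\|x\|^2$. In setting (H) we identify forms with matrices and use the Frobenius inner product. Then
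$$R_i(U)=U^*A_iU-\tfrac1k\operatorname{tr}(U^*A_iU)\,I_k ,$$
and divisibility is the same as roundness. In higher degree we will reach roundness by dividing repeatedly.

For any norm on the tuples of residuals, with dual unit ball $\mathcal Z$, we want to know whether
$$\min_{U\in\mathrm{St}(d,k)}\ \max_{Z\in\mathcal Z}\ \sum_{i=1}^m\langle Z_i,R_i(U)\rangle \tag{2.1}$$
is zero. Convexifying the outer problem loses all information. In setting (H), for example, every residual has mean zero under the uniform distribution on $\mathrm{St}(d,k)$, whether or not a code exists.

### 2.2 Regularized objectives

A strongly concave regularizer makes the inner value in (2.1) smooth. For the existence theorems it is enough to use the quadratic one:
$$F(U):=\max_{Z}\sum_i\big(2\langle Z_i,R_i(U)\rangle-\|Z_i\|^2\big)=\sum_i\|R_i(U)\|^2 .$$

For computation in setting (H), the natural error is $f(U):=\max_i\|R_i(U)\|_{\rm op}$. Let $\mathbf R(U)$ be the block diagonal matrix of order $2mk$ with blocks $\pm R_i(U)$. With $H(Z)=-\operatorname{tr}(Z\log Z)$, define
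$$f_\eta(U):=\max_{Z\succeq0,\ \operatorname{tr}Z=1}\big\{\langle Z,\mathbf R(U)\rangle+\eta H(Z)\big\}=\eta\log\operatorname{tr}e^{\mathbf R(U)/\eta}.$$
The maximizer is $Z(U)=e^{\mathbf R(U)/\eta}/\operatorname{tr}e^{\mathbf R(U)/\eta}$. Since $0\le H(Z)\le\log(2mk)$,
$$f_\eta(U)-\eta\log(2mk)\ \le\ \langle Z(U),\mathbf R(U)\rangle\ \le\ f(U)\ \le\ f_\eta(U). \tag{2.2}$$

### 2.3 Optimality condition

The tangent space of $\mathrm{St}(d,k)$ at $U$ is $\{\xi:U^*\xi+\xi^*U=0\}$.

**Definition 2.2.** A frame $U$ is *second-order stationary* for $F$ if $(F\circ c)'(0)=0$ and $(F\circ c)''(0)\ge0$ for every smooth curve $c$ in $\mathrm{St}(d,k)$ with $c(0)=U$.

The manifold is compact, so $F$ has a minimizer, and every minimizer is second-order stationary.

Define $\nabla P_i(y)\in\mathbb F^d$ by $DP_i(y)[w]=\operatorname{Re}(w^*\nabla P_i(y))$. In both settings we can expand in monomials of $x\in\mathbb F^k$:
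$$\nabla P_i(Ux)=\sum_{|\alpha|=p_i-1}x^\alpha\,g_{i,\alpha}(U),\qquad g_{i,\alpha}(U)\in\mathbb F^d .$$
The number of coefficient vectors is
$$N:=\sum_{i=1}^m\binom{k+p_i-2}{p_i-1}. \tag{2.3}$$
In setting (H) these vectors are the $2A_iu_j$, and $N=mk$.

**Definition 2.3.** A *spare direction* at $U$ is a unit vector $v$ with $v^*u_j=0$ for all $j$ and $v^*g_{i,\alpha}(U)=0$ for all $i,\alpha$.

A spare direction always exists if $d>k+N$. The next lemma handles the boundary case.

**Lemma 2.1.** *Suppose that $d\ge k+N$ and that $U$ has no spare direction. Then some tangent vector $\xi$ satisfies $DR_i(U)[\xi]=-p_iR_i(U)$ for all $i$.*

*Proof.* The $k+N$ vectors $u_j$ and $g_{i,\alpha}$ span $\mathbb F^d$, so they form a basis. Define a linear map $\xi^*:\mathbb F^d\to\mathbb F^k$ on this basis by
$$\xi^*u_j=0,\qquad \xi^*g_{i,\alpha}=-U^*g_{i,\alpha}.$$
The first condition makes $\xi$ tangent. The second gives $\xi^*\nabla P_i(Ux)=-U^*\nabla P_i(Ux)$ for all $x$. By Euler's identity,
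$$DP_i(Ux)[\xi x]=-DP_i(Ux)[Ux]=-p_iP_i(Ux).$$
Now apply $\Pi_i$. ∎

## 3 Riemannian Descent Meets Spare Directions

Given a spare direction $v$, rotate the $j$-th column of $U$ towards it:
$$U^{(j)}(t):=U+\big((\cos t-1)\,u_j+\sin t\;v\big)e_j^* . \tag{3.1}$$
This curve stays in $\mathrm{St}(d,k)$. We will show that, averaged over $j$, these rotations shrink all the residuals. Algorithm 1 repeatedly takes the best of the $k$ rotations.

> **Algorithm 1** Riemannian descent along spare directions, in setting (H)
>
> 1. **Input:** $A_1,\dots,A_m$ with $\|A_i\|_{\rm op}\le1$, a frame $U_0\in\mathrm{St}(d,k)$ with $d>(m+1)k$, and $\epsilon\in(0,1]$.
> 2. **Initialize:** $\eta\leftarrow\epsilon/(4\log(2mk))$, $\gamma\leftarrow\epsilon\eta/132$ and $\theta\leftarrow\arccos(1-\gamma)$.
> 3. **For** $s=0,1,2,\dots$
>    - Find a unit vector $v$ orthogonal to the columns of $U_s,A_1U_s,\dots,A_mU_s$.
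>    - Let $U_{s+1}$ minimize $f_\eta$ among $U_s^{(1)}(\theta),\dots,U_s^{(k)}(\theta)$.

### 3.1 Technical lemmas

The following identity underlies all the results of this section.

**Lemma 3.1.** *Let $v$ be a spare direction at $U$. Then, for every $i$,*
$$\frac{d}{dt}R_i(U^{(j)}(t))\Big|_{t=0}=0\quad\text{for all }j,\qquad\quad \sum_{j=1}^k\frac{d^2}{dt^2}R_i(U^{(j)}(t))\Big|_{t=0}=-p_iR_i(U).$$

*Proof.* Fix $x\in\mathbb F^k$ and put $y_j(t)=U^{(j)}(t)x$. Then $y_j(0)=Ux$, $y_j'(0)=x_jv$ and $y_j''(0)=-x_ju_j$. Since $v$ is spare,
$$(P_i\circ y_j)'(0)=\operatorname{Re}\big(\bar x_j\,v^*\nabla P_i(Ux)\big)=0 .$$
This proves the first assertion.

Put $h_i(x)=D^2P_i(Ux)[v,v]$. In setting (R) this is a form of degree $p_i-2$, or zero if $p_i=1$. In setting (H) it is the constant $2v^*A_iv$. In both settings $D^2P_i(Ux)[x_jv,x_jv]=|x_j|^2h_i(x)$, and hence
$$(P_i\circ y_j)''(0)=|x_j|^2h_i(x)-DP_i(Ux)[x_ju_j].$$
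Sum over $j$, using $\sum_jx_ju_j=Ux$ and Euler's identity:
$$\sum_{j=1}^k(P_i\circ y_j)''(0)=\|x\|^2h_i(x)-p_iP_i(Ux).$$
The first term on the right lies in $\mathcal W_i$, so $\Pi_i$ annihilates it. ∎

We have no control over $h_i$, and none is needed. Because the same $v$ serves every column, $h_i$ enters only through the product $\|x\|^2h_i$.

We next quantify the progress of a finite rotation for the entropic objective.

**Lemma 3.2.** *The iterates of Algorithm 1 satisfy*
$$f_\eta(U_{s+1})-\frac\epsilon2\ \le\ \Big(1-\frac{2\gamma}k\Big)\Big(f_\eta(U_s)-\frac\epsilon2\Big).$$

*Proof.* Write $U=U_s$ and fix $i$. Put $B=U^*A_iU$ and $a=v^*A_iv$, so that $\|B\|_{\rm op}\le1$ and $|a|\le1$. We have
$$U^{(j)}(\theta)=U(I-\gamma E_j)+\sin\theta\;ve_j^*,\qquad \sin^2\theta=2\gamma-\gamma^2,\qquad v^*A_iU=0 .$$
Thus the $j$-th rotation changes $B$ by exactly
$$Y_j=-\gamma(E_jB+BE_j)+\beta_jE_j,\qquad\beta_j=\gamma^2B_{jj}+(2\gamma-\gamma^2)a .$$
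Here $|\beta_j|\le2\gamma$ and $|\operatorname{tr}Y_j|\le4\gamma$.

The residual changes by $\Delta_j=Y_j-k^{-1}(\operatorname{tr}Y_j)I$. Summing the $Y_j$ and taking traceless parts gives
$$\sum_j\Delta_j=-2\gamma R_i(U)+\gamma^2\operatorname{Diag}(R_i(U)), \tag{3.2}$$
where $\|\operatorname{Diag}(R_i(U))\|_{\rm op}\le\|R_i(U)\|_{\rm op}\le2$. For a unit vector $x$, the triangle inequality applied to the four terms of $\Delta_j$ gives
$$\Big(\sum_j\|\Delta_jx\|^2\Big)^{1/2}\le\gamma+\gamma+2\gamma+\frac{4\gamma}{\sqrt k}\le8\gamma .$$
Therefore
$$\sum_j\Delta_j^2\preceq64\gamma^2I,\qquad\|\Delta_j\|_{\rm op}\le8\gamma\le\eta. \tag{3.3}$$

Let $\boldsymbol\Delta_j=\mathbf R(U^{(j)}(\theta))-\mathbf R(U)$ and $Z=Z(U)$. We use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for Hermitian $X,Y$, then $e^y\le1+y+y^2$ for $|y|\le1$, and then $\log(1+y)\le y$. This yields
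$$f_\eta(U^{(j)}(\theta))-f_\eta(U)\le\langle Z,\boldsymbol\Delta_j\rangle+\eta^{-1}\langle Z,\boldsymbol\Delta_j^2\rangle .$$
Sum over $j$ and apply (3.2) and (3.3) to each block. By (2.2) and $\eta\le1$,
$$\begin{aligned}\sum_j\big(f_\eta(U^{(j)}(\theta))-f_\eta(U)\big)&\le-2\gamma\langle Z,\mathbf R(U)\rangle+2\gamma^2+\frac{64\gamma^2}\eta\\&\le-2\gamma\Big(f_\eta(U)-\frac\epsilon4\Big)+\frac{66\gamma^2}\eta\\&=-2\gamma\Big(f_\eta(U)-\frac\epsilon2\Big).\end{aligned}$$
The smallest of the $k$ terms is at most their average. ∎

### 3.2 Main results

We first show that $F$ has no spurious second-order stationary points.

**Theorem 3.3.** *In setting (R) or (H), suppose that*
$$d\ \ge\ k+\sum_{i=1}^m\binom{k+p_i-2}{p_i-1}.$$
*Then every second-order stationary point of $F$ satisfies $F(U)=0$. In particular, there is $U\in\mathrm{St}(d,k)$ for which every $P_i(Ux)$ is divisible by $\|x\|^2$.*

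*Proof.* Let $U$ be second-order stationary. If it has no spare direction, take $\xi$ from Lemma 2.1. Then
$$0=DF(U)[\xi]=-2\sum_ip_i\|R_i(U)\|^2 .$$
If it has one, use the curves (3.1). By Lemma 3.1 the residuals have zero velocity along each curve, so
$$0\le\sum_j\frac{d^2}{dt^2}F(U^{(j)}(t))\Big|_{t=0}=2\sum_i\Big\langle R_i(U),\sum_j\frac{d^2}{dt^2}R_i(U^{(j)}(t))\Big|_{t=0}\Big\rangle=-2\sum_ip_i\|R_i(U)\|^2 .$$
In either case all the residuals vanish. For the last assertion, take a minimizer of $F$. ∎

The quadratic case closes the gap left by Knill, Laflamme and Viola. Let $K(d,m)$ be the largest $k$ such that any $m$ Hermitian forms on $\mathbb F^d$ have a common round subspace of dimension $k$.

**Theorem 3.4.** *Let $A_1,\dots,A_m\in\mathbb F^{d\times d}$ be Hermitian, and let $d\ge(m+1)k$. Then there are $U\in\mathrm{St}(d,k)$ and real numbers $c_i$ with $U^*A_iU=c_iI_k$ for all $i$. Moreover,*
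$$\Big\lfloor\frac d{m+1}\Big\rfloor\ \le\ K(d,m)\ \le\ \Big\lceil\frac d{m+1}\Big\rceil .$$

*Proof.* The first assertion is Theorem 3.3 with $N=mk$, and it gives the lower bound.

The upper bound comes from the standard diagonal example. Put $k=\lceil d/(m+1)\rceil+1$ and divide the coordinates into $m+1$ groups of size at most $k-1$. Let $A_0,\dots,A_m$ be the corresponding coordinate projections. For any $U\in\mathrm{St}(d,k)$, each $U^*A_iU$ has rank less than $k$, so it is scalar only if it is zero. If this held for $i=1,\dots,m$, then $U^*A_0U=I_k$ would have rank $k$, which is impossible. ∎

Repeated division gives the bound in the Gromov–Milman problem.

**Theorem 3.5.** *For every even $p\ge2$ and every $k\ge2$,*
$$\frac{k^{p-1}}{p!}\ \le\ d(p,k)\ \le\ (2k)^{(p-1)!!}.$$
*For quartics,*
$$\frac{k^3}{24}\ \le\ d(4,k)\ \le\ 2k+\binom{2k+2}{3}\ \le\ 3k^3 .$$

*Proof.* Theorem 3.4 gives $d(2,k)\le2k$. Let $p\ge4$ and let $L\ge d(p-2,k)$. We claim that
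$$d(p,k)\le L+\binom{L+p-2}{p-1}. \tag{3.4}$$
Let $P$ be a form of degree $p$ in that many variables. By Theorem 3.3 there is an $L$-dimensional subspace on which $P(x)=\|x\|^2Q(x)$, where $Q$ has degree $p-2$. The form $Q$ is round on some $k$-dimensional subspace of it, and $P$ is then round there too. This proves (3.4).

For $p=4$ and $L=2k$, the right side of (3.4) equals $(4k^3+6k^2+8k)/3$. This is at most $3k^3$ for $k\ge2$. For $p\ge4$ and $L\ge4$,
$$L+\binom{L+p-2}{p-1}=L+\prod_{r=1}^{p-1}\frac{L+r-1}{r}\le L+L\Big(\frac{L+1}2\Big)^{p-2}\le L^{p-1}.$$
Taking $L=(2k)^{(p-3)!!}$ proves the general upper bound by induction.

The lower bound is the usual dimension count. Let $M$ be the dimension of the space of forms of degree $p$ on $\mathbb R^d$, and put $b=\binom{k+p-1}p$. Roundness on a given $k$-dimensional subspace $E$ imposes $b-1$ independent linear conditions. Hence the pairs $(E,P)$ with $P$ round on $E$ form a vector bundle over the Grassmannian, of total dimension $k(d-k)+M-(b-1)$.

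If $k(d-k)<b-1$, the image of this bundle in the space of forms has measure zero. Almost every form then has no round subspace of dimension $k$. Thus $d(p,k)\ge k+(b-1)/k\ge k^{p-1}/p!$. ∎

Finally, we bound the complexity of Algorithm 1. An eigendecomposition of a $k\times k$ Hermitian matrix is counted as $O(k^3)$ operations.

**Theorem 3.6.** *From any initial frame, Algorithm 1 reaches $\max_i\|R_i(U_T)\|_{\rm op}\le\epsilon$ after*
$$T=\big\lceil264\,k\,\epsilon^{-2}\log(2mk)\log(4/\epsilon)\big\rceil$$
*iterations. Each iteration takes $O(d^3+mk^4)$ operations.*

*Proof.* Since $f\le2$, (2.2) gives $f_\eta(U_0)-\epsilon/2\le2$. We have $T\ge(k/2\gamma)\log(4/\epsilon)$, so Lemma 3.2 gives
$$f(U_T)\le f_\eta(U_T)\le\frac\epsilon2+2e^{-2\gamma T/k}\le\epsilon .$$
Forming the matrices $A_iU_s$ and finding $v$ take $O(d^3)$ operations, because $mk<d$. The candidates' residuals are given by the formula for $Y_j$ in Lemma 3.2. Each of the $k$ candidates requires $m$ eigendecompositions of order $k$. ∎

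**Remark 3.7.** Letting $\epsilon\to0$ in Theorem 3.6 and using compactness gives a second proof that exact codes exist when $d>(m+1)k$.

**Remark 3.8.** The argument for Theorem 3.5 also applies to $m$ forms of degree $p$ at once. One starts from $L=(m+1)k$ and multiplies the binomial coefficient in (3.4) by $m$. For fixed $p$, the resulting bound is polynomial in both $m$ and $k$.

## 4 Applications

**Correcting an arbitrary channel.** Consider a quantum channel on $\mathbb C^d$ with Kraus operators $G_1,\dots,G_r$. The range of $U$ is perfectly correctable if and only if every $U^*G_a^*G_bU$ is scalar (Knill and Laflamme, 1997). Let $D\le r^2$ be the dimension of the span of the $G_a^*G_b$. This span has a basis consisting of $I$ and $D-1$ other Hermitian matrices. By Theorem 3.4, the channel has a correctable subspace of dimension $\lfloor d/D\rfloor$. Up to rounding, this is the size that the greedy argument guarantees for a code carrying only classical information.

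**A Gilbert–Varshamov bound in every local dimension.** Take $n$ sites of dimension $q\ge2$. The operators acting on fewer than $\delta$ sites span a space of dimension $D=\sum_{j<\delta}\binom nj(q^2-1)^j$. Whenever $D\le q^n$, there is therefore a code of distance at least $\delta$ and dimension $\lfloor q^n/D\rfloor$. Bounds of this form are known from stabilizer codes when $q$ is a prime power (Ashikhmin and Knill, 2001; Feng and Ma, 2004). Here $q$ is arbitrary.

**Euclidean subspaces of $L_p$.** For even $p$, the function $\|\cdot\|_p^p$ is a form on any $d$-dimensional subspace $X$ of real $L_p$. By Theorem 3.5, $X$ contains an *isometric* copy of $\ell_2^k$ whenever $d\ge(2k)^{(p-1)!!}$. For $p=4$ one can take $k=\lfloor(d/3)^{1/3}\rfloor$.

This exponent $1/3$ is optimal. Fourth powers of linear forms span all quartics, so the quartics arising from subspaces of $L_4$ contain an open set. When $d<k^3/24$, the proof of Theorem 3.5 shows that one of them has no round subspace of dimension $k$. Its space $X$ contains no isometric $\ell_2^{2k}$. On such a copy the quartic would be the square of a quadratic form, and that form would be round on a subspace of dimension $k$.

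**Projections with spherical moments.** Let $\mu$ be a probability measure on $\mathbb R^d$ with finite fourth moments, and put $P_p(y)=\int\langle y,z\rangle^p\,d\mu(z)$ for $1\le p\le4$. Suppose that $d\ge Ck^3$ for a large absolute constant $C$.

Theorem 3.3 gives a subspace of dimension $2k+1$ on which $P_1=0$, $P_2$ is round, $P_3=\|x\|^2\ell$ and $P_4=\|x\|^2Q$. Apply the theorem again to the linear form $\ell$ and the quadratic form $Q$. We obtain a $k$-dimensional projection of $\mu$ whose moments of order at most four are exactly invariant under orthogonal transformations.

## 5 Conclusion

Working directly on the Stiefel manifold reduces the existence of round subspaces to a second-order identity. This determines the guaranteed dimension of a quantum code up to rounding, gives polynomial bounds in the Gromov–Milman problem, and identifies the order of $d(4,k)$.

Two questions are not resolved here. One is whether Tverberg's number $(m+1)(k-1)+1$ is the exact threshold for all $m$ and $k$. The other is whether $d(p,k)=O_p(k^p)$ for $p\ge6$.

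## Appendix A. Further Background on Variational and Topological Arguments

For diagonal matrices, the existence assertion of Theorem 3.4 follows from Tverberg's theorem. Our argument is closest to the extremal proofs of that theorem: the proof of Roudneff (2001), and the proof of Sarkaria (1992) in the form given by Bárány and Onn (1997). These proofs find an unused point and show, by averaging over the parts, that some part gains by receiving it. A spare direction plays the role of that point. Bárány and Onn also turn their argument into an approximation algorithm.

A dimension count is also used to produce a second-order descent direction in low-rank semidefinite programming; see Boumal, Voroninski and Bandeira (2016).

A purely topological approach to Theorem 3.5 would consider an arbitrary continuous assignment of a form to each $k$-dimensional subspace. Burago, Ivanov and Tabachnikov (2010) found obstructions to this approach for $k\ge3$. Lemma 3.1 uses the additional fact that all these forms are restrictions of one polynomial.

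## Appendix B. The Exact Threshold for Two-Dimensional Codes

The thresholds $(m+1)k$ and $(m+1)(k-1)+1$ are furthest apart, in ratio, when $k=2$. In this case a separate argument gives the exact answer.

We use the theorem of Andreotti and Frankel (1959): a smooth complex affine variety of dimension $n$ has no homology above degree $n$. All coefficients below are in $\mathbb Z/2$.

**Proposition B.1.** *Let $m\ge1$. Every family of $m$ Hermitian forms on $\mathbb C^d$ has a common round subspace of dimension two if and only if $d\ge m+2$.*

*Proof.* Necessity follows from Theorem 3.4. Suppose that $d\ge m+2$, and put $A_0=I$ and $n=2d-2$. Define
$$Y=\mathbb{CP}^{d-1}\times\mathbb{CP}^{d-1},\qquad X=\{([u],[w])\in Y:\ w^\top A_iu=0\text{ for }0\le i\le m\}.$$
The involution $\sigma([u],[w])=([\bar w],[\bar u])$ preserves $X$, because the $A_i$ are Hermitian. It has fixed points in $Y$.

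The complement $Y\setminus X$ is the union of the $m+1$ sets $\{w^\top A_iu\ne0\}$. By the Segre embedding, these sets and their intersections are affine or empty. The Andreotti–Frankel theorem and the Mayer–Vietoris sequence give $H_j(Y\setminus X)=0$ for $j>n+m$. By duality,
$$H^j(Y,X)\cong H_{2n-j}(Y\setminus X)=0\qquad\text{for }j<n-m .$$
The Serre spectral sequence gives the same vanishing for the Borel cohomology $H^j_{\mathbb Z/2}(Y,X)$. Since $m<n-m$, the restriction $H^m_{\mathbb Z/2}(Y)\to H^m_{\mathbb Z/2}(X)$ is injective.

Let $\omega$ generate $H^1_{\mathbb Z/2}(\mathrm{pt})$. The class $\omega^m$ is nonzero on $Y$, because $Y$ has a fixed point. Hence it is nonzero on $X$. It vanishes on the antipodal sphere $S^{m-1}$, so every continuous map $\phi:X\to\mathbb R^m$ with $\phi\circ\sigma=-\phi$ has a zero.

Apply this to
$$\phi_i([u],[w])=u^*A_iu-(\bar w)^*A_i\bar w\qquad(1\le i\le m),$$
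where $u$ and $w$ are unit representatives. At a zero, the vectors $u$ and $\bar w$ are orthonormal. The compression of each $A_i$ to their span has zero off-diagonal entries and equal diagonal entries. ∎
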